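# A convex geometry approach to spurious riskless portfolios in scenario filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario Filtering selects a long-only portfolio together with $K$ of the $T$ observations to discard, so as to minimize the variance over the remaining ones. With enough assets, this variance is zero even on pure noise. Without filtering, this is known to happen at about $2T$ independent assets. We ask how far filtering moves the threshold.

For independent normal returns and every $K=o(T)$, we prove that the threshold drops by $(4+o(1))K\log(T/K)$ assets. With short sales it drops by exactly $K$. For fixed $K$ we find the Gaussian limit law of the drop. For any number of assets and any covariance matrix with nonnegative entries, we show that optimal filtering lowers the in-sample sum of squares as much as removing $(2+o(1))K\log(T/K)$ observations chosen in advance. In the same generality, the nested heuristic is exactly optimal with high probability for fixed $K$. Finally, when $K/T$ is close to one, the threshold is exactly $T-K$, as if short sales were allowed.

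## 1 Introduction and motivation

The Markowitz model underestimates risk when the number $n$ of assets is comparable with the number $T$ of observations. If short sales are allowed and $n\ge T$, some portfolio has zero sample variance. Kondor, Papp and Caccioli [11] found that banning short sales postpones this failure to $n\approx2T$ for independent assets. Prüser, Kondor and Engel [14] derived its exact probability from the counting formula of Wendel [19] and Cover [5].

Puerto, Rodríguez-Madrena, Ricca and Scozzari [15] let the long-only model discard $K$ scenarios of its own choice. They give a mixed integer quadratic formulation and a nested heuristic, whose mean relative error is below one percent in their experiments. Their model searches over $\binom TK$ samples, so it has more opportunities to find a portfolio that only appears riskless. How much of the protection given by the ban survives this search?

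The objective of [15] is a constrained form of least trimmed squares [16]. For one fixed normal portfolio and $K=o(T)$, it is classical that trimming removes about
$$\ell=2K\log(T/K)$$
variances from the sum of squares. That computation does not apply when the portfolio is reoptimized in high dimension. With short sales, for instance, a filtered scenario moves the threshold no more than a randomly deleted one. Recent work treats the exact computation of trimmed fits [13] and the sensitivity of least squares estimates to deletions [2], but not the long-only threshold.

Existing methods give bounds on one side. A union bound over Wendel's formula places the threshold above $2T-O(\sqrt{T\ell})$. Gordon's inequality [9] improves this to $2T-(2+o(1))\ell-O(\sqrt T)$. Neither shows that such a drop occurs. Moreover, these bounds and the kinematic formulae of [1, 10] only locate the transition within a window of order $\sqrt T$. This window hides the whole effect when $K$ is fixed, as it is in [15].

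We determine the drop for all $K=o(T)$ by comparing the filtered and unfiltered models on the same sample. The proof studies the cones of dual certificates of positive risk. We show that the relevant cones are narrow whenever correlations are nonnegative. On a narrow cone, deleting scenarios and adding assets have additive costs, and the last certificate disappears when the total cost reaches a squared Gaussian width.

Section 2 fixes the notation. Section 3 develops the geometry and applies it to the exact model (Section 3.1), the nested heuristic (Section 3.2) and heavy filtering (Section 3.3). Section 4 discusses the assumptions.

## 2 The filtered minimum variance model: Notation and definitions

The return vectors $r_1,\dots,r_T\in\mathbb R^n$ are independent with law $N(\mu,\Sigma)$. Let $\Delta=\{x\ge0:\sum_jx_j=1\}$. For a set $S$ of discarded scenarios, put
$$Q(S)=\min_{x\in\Delta,\ c\in\mathbb R}\ \sum_{t\notin S}(r_t\cdot x-c)^2,\qquad Q_K=\min_{|S|=K}Q(S),\qquad M_L=Q(\{1,\dots,L\}).$$
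Then $Q_K/(T-K)$ is the optimal value of Problem (P) of [15] without the expected return constraint. We omit that constraint, as in [11, 14], and return to it in Section 4. The quantity $M_L$ is the Markowitz sum of squares on a window shortened by $L$ observations.

Given an infinite sequence of independent assets with positive variances, let $N_K$ be the least $n$ such that $Q_K=0$ for the first $n$ assets. It does not depend on the means and variances, so we take $\mu=0$ and $\Sigma=I$ when studying it. Wendel's formula [19] gives
$$\mathbb P(N_0>n)=\mathbb P\big(\mathrm{Bin}(n-1,\tfrac12)\le T-2\big),\qquad\text{so}\qquad N_0=2T+O_P(\sqrt T).\tag{1}$$
Almost surely, any $n+1$ return vectors affinely span $\mathbb R^n$. Hence $N_K\ge T-K$. With short sales, the corresponding threshold equals $T-K$.

Limits are taken as $T\to\infty$, and "w.h.p." means with probability tending to one. Except in Section 3.3, we assume $1\le K=o(T)$. Then $K=o(\ell)$ and $\ell=o(T)$. For large $T$ we have $\ell\ge2\log T$, and the number of sets with at most $K$ scenarios is at most $e^{\ell/2+K}\le e^\ell$. In estimates, $c$ and $C$ are positive absolute constants.

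Write $B$ for the Euclidean unit ball, and $g,h$ for standard Gaussian vectors. The Gaussian width of a set $W$ is $\omega(W)=\mathbb E\sup_{w\in W}g\cdot w$. A 1-Lipschitz function of $g$ has variance at most one, so $\sqrt{k-1}\le\mathbb E\|g\|\le\sqrt k$ in dimension $k$.

We use two standard forms of Gordon's inequalities [8, 9], combined with Gaussian concentration. Let $\Gamma$ be a standard Gaussian matrix with $k$ rows, and let $t>0$.

**(G1)** If $W\subset\eta B$ is compact and convex, then with probability at least $1-2e^{-t^2/2}$,
$$\big(\omega(W)-\eta(\sqrt k+t)\big)B\ \subset\ \Gamma W\ \subset\ \big(\omega(W)+\eta(\sqrt k+t)\big)B.$$
The first inclusion is asserted when its radius is positive.

**(G2)** If $Y$ is a closed set of unit vectors and $Z\subset\mathbb R^k$ is closed, then with probability at least $1-e^{-t^2/2}$,
$$\min_{y\in Y}\operatorname{dist}(\Gamma y,Z)\ge\mathbb E\operatorname{dist}(h,Z)-\omega(Y)-t.$$

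Taking $Z=\{0\}$ and $t=3/2$ in (G2) shows that a random closed convex cone $\mathcal C$ independent of $\Gamma$ satisfies
$$\mathbb P\big(\omega(\mathcal C\cap B)\le\sqrt k-3\big)\le2\,\mathbb P\big(\mathcal C\cap\ker\Gamma=\{0\}\big).\tag{2}$$

## 3 The convex geometry approach

Let $H=\mathbf 1^\perp\subset\mathbb R^T$ and $d=T-1$. Let $a_j\in H$ be the vector of centered returns of asset $j$. We can write $a_j=Gv_j$, where $G:\mathbb R^n\to H$ is standard Gaussian and $v_j$ is the $j$th column of $\Sigma^{1/2}$.

Let $P_S$ be the orthogonal projection onto $H_S=\{y\in H:y_t=0\text{ for }t\in S\}$. By the minimax theorem,
$$\sqrt{Q(S)}=\min_{x\in\Delta}\Big\|P_S\sum_jx_ja_j\Big\|=\max_{y\in H_S\cap B}\ \min_j\,a_j\cdot y.$$
For $\theta\ge0$, define the convex cone $\mathcal C_\theta=\{y\in H:a_j\cdot y\ge\theta\|y\|\text{ for all }j\}$. Then
$$Q(S)\ge\theta^2\iff\mathcal C_\theta\cap H_S\ne\{0\}\quad(\theta>0),\qquad\quad\mathcal C_0\cap H_S=\{0\}\ \Rightarrow\ Q(S)=0.\tag{3}$$

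Suppose that $\theta_*=\sqrt{Q(\emptyset)}>0$. Let $\theta_*u$ be the point of $\operatorname{conv}\{a_j\}$ nearest to the origin. The unit vector $u$ is the normalized series of centered returns of the Markowitz portfolio. We have $a_j\cdot u\ge\theta_*$ for all $j$. Since $\theta_*u$ is a convex combination of the $a_j$, we also have $u\cdot y\ge(\theta/\theta_*)\|y\|$ on $\mathcal C_\theta$.

For $0\le\theta\le\theta_*$, consider the section
$$W_\theta=\{w\in E:u+w\in\mathcal C_\theta\},\qquad E=H\cap u^\perp.$$
It is closed and convex and contains $0$. When it is bounded, $u+W_\theta$ generates $\mathcal C_\theta$. For $\theta>0$,
$$\|w\|^2\le(\theta_*/\theta)^2-1\qquad(w\in W_\theta).\tag{4}$$

We record three further properties.

*Widths.* If $w\in W_0\cap B$, then $(u+w)/\sqrt2\in\mathcal C_0\cap B$. If $y\in\mathcal C_0\cap B$, then $u+y\in\mathcal C_0$ and $0\le u\cdot y\le1$, so half the projection of $y$ onto $E$ lies in $W_0\cap B$. Thus
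$$\omega(W_0\cap B)/\sqrt2\le\omega(\mathcal C_0\cap B)\le2\,\omega(W_0\cap B)+1.\tag{5}$$

*Continuity.* The nonincreasing function $\theta\mapsto\omega(W_\theta)\in[0,\infty]$ is continuous and vanishes at $\theta_*$. Left continuity follows from (4) and compactness. For right continuity, let $\theta<\theta_*$, $w\in W_\theta$ and $0\le\lambda<1$. Then $a_j\cdot(u+\lambda w)>\theta\|u+\lambda w\|$ for every $j$, so monotone convergence applies.

*Invariance.* The joint law of the $a_j$ is invariant under isometries of $H$. Given their Gram matrix, $u$ is therefore uniform on the unit sphere of $H$. Given also $u$, each $W_\theta$ is a uniformly rotated copy of a fixed subset of $E$. Widths and radii depend only on the Gram matrix.

Nonnegative correlations enter through the next inequality. Its quantity $\delta$ is the statistical dimension of [1]. For Gaussian integration by parts applied to conic projections, see [7].

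**Proposition 1.** *Let $D$ be a closed convex cone with $v\cdot v'\ge0$ for all $v,v'\in D$. Let $\Pi$ be the metric projection onto $D$, and put $\delta=\mathbb E\|\Pi h\|^2$. Then $\|\mathbb E\Pi h\|^2\ge\delta/4$.*

*Proof.* The map $\Pi$ is 1-Lipschitz and is the gradient of a convex function. Its Jacobian $J$ is therefore symmetric with $0\preceq J\preceq I$ almost everywhere. Integration by parts gives
$$\mathbb E\|J\|_F^2\le\mathbb E\operatorname{tr}J=\mathbb E[h\cdot\Pi h]=\delta.$$
Let $c_k$ be the squared $L^2$ norm of the Hermite component of $\Pi$ of degree $k$. Then
$$\sum_kc_k=\delta,\qquad\sum_kkc_k\le\delta,\qquad\sum_k(-1)^kc_k=\mathbb E[\Pi h\cdot\Pi(-h)]\ge0.$$
Every integer $k\ge0$ satisfies $1\le4\cdot\mathbf 1_{\{k=0\}}+2(k-1)-(-1)^k$. Multiplying by $c_k$ and summing gives $\delta\le4c_0$. ∎

For independent constraints, Gardner [6] predicted that the feasible cone shrinks to a ray at the threshold, and Stojnic [17] studied that threshold with Gordon's inequality. We need a bound that is uniform in $n$, $\Sigma$ and $\theta$. As in [18], we apply the inequality to a set of atypical outcomes in order to exclude them.

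**Proposition 2.** *Suppose that $\Sigma$ has nonnegative entries, $T$ is large and $\sqrt T\le b\le cT$. With probability at least $1-2e^{-cb}$, either $\theta_*=0$ or, for all $\theta\in[0,\theta_*]$,*
$$\omega(W_\theta\cap B)^2\le b\quad\Longrightarrow\quad W_\theta\subset C(b/T)^{1/8}B.$$

*Proof.* We may assume that all $v_j\ne0$, since otherwise $\theta_*=0$. Proposition 1 applies to the cone $D$ generated by the $v_j$. Put $\beta=\sqrt{30b/T}$, which we may take to be small.

*Case 1: $\delta\ge(1-\beta)d$.* Write $\mathbb E\Pi h=\alpha e$ with $\alpha\ge0$ and $\|e\|=1$. Proposition 1 gives $\alpha\ge\sqrt d/3$. Let $D^\circ$ be the polar cone, and set
$$\rho=4\sqrt{\beta d},\qquad Z=\{z\in D^\circ:|e\cdot z+\alpha|\ge\rho\}.$$
The projection of $h$ onto $D^\circ$ is $h^\circ=h-\Pi h$. The variable $e\cdot h^\circ$ has mean $-\alpha$ and variance at most one. For $z\in Z$,
$$\|h-z\|^2\ge\|\Pi h\|^2+\|h^\circ-z\|^2\ge\|\Pi h\|^2+\big(\rho-|e\cdot h^\circ+\alpha|\big)_+^2.$$
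By Jensen's inequality,
$$\big(\mathbb E\operatorname{dist}(h,Z)\big)^2\ge\delta-1+(\rho-1)^2\ge(1+7\beta)d>(1+\beta)^2d.$$

Apply (G2) to $-G^\top$ and the unit sphere of $H$, with $t=\beta\sqrt d$. With the required probability, $-G^\top y\notin Z$ for every unit $y$. Since $-G^\top\mathcal C_0\subset D^\circ$, it follows that
$$(\alpha-\rho)\|y\|\le Ge\cdot y\le(\alpha+\rho)\|y\|\qquad(y\in\mathcal C_0).$$
For unit vectors $y,y'\in\mathcal C_0$, apply this to $y$, $y'$ and $y+y'$. We obtain $\|y+y'\|\ge2(\alpha-\rho)/(\alpha+\rho)$, and hence
$$\|y-y'\|^2\le16\rho/\alpha\le192\sqrt\beta.$$
Taking $y'=u$ gives $W_\theta\subset W_0\subset C\beta^{1/4}B$.

*Case 2: $\delta<(1-\beta)d$.* Let $k=\lceil\beta d/2\rceil$, and let $H'\subset H$ be the kernel of an independent Gaussian matrix with $k$ rows. The unit vectors of $D$ have width at most $\sqrt\delta$, and $\sqrt{d-k-1}-\sqrt\delta\ge\beta\sqrt d/5$. By (G2), with probability at least $1-e^{-cb}$, the projection of $Gv$ onto $H'$ is nonzero for every nonzero $v\in D$.

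Since $0\notin\operatorname{conv}\{v_j\}$, separation then gives $\mathcal C_0\cap H'\ne\{0\}$. By (2) and (5), outside an event of probability $2e^{-cb}$,
$$\omega(W_0\cap B)\ge\sqrt{\beta T}/5.$$

Put $\lambda=\sqrt\beta$. For $w\in W_0\cap B$,
$$a_j\cdot(u+\lambda w)\ge(1-\lambda)\theta_*\ge(1-2\lambda)\theta_*\|u+\lambda w\|.$$
Thus $\theta\le(1-2\lambda)\theta_*$ implies $\lambda(W_0\cap B)\subset W_\theta\cap B$, and so $\omega(W_\theta\cap B)^2\ge\beta^2T/25>b$. For all larger $\theta$, (4) gives $W_\theta\subset C\beta^{1/4}B$. ∎

We now show that deleted scenarios and additional assets act additively on a narrow cone. Write $h_-=\max(-h,0)$.

**Proposition 3.** *Fix a unit vector $u\in H$, a set $S$ of $k$ scenarios and real numbers $h_1,\dots,h_m$. Let $W\subset\eta B$, with $\eta\le1$, be a uniformly rotated copy of a compact convex subset of $E$ containing $0$. Let $\xi_1,\dots,\xi_m$ be independent standard Gaussian vectors in $E$, independent of $W$. Put*
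$$\Xi=T\|u_S\|^2+\sum_{i\le m}(h_i)_-^2.$$
*Suppose that $\max\{1,\omega(W)^2,\Xi,k+m\}\le b\le T/4$, and let $\zeta=Cb(\eta+\sqrt{b/T})$. With probability at least $1-4e^{-b/2}$, the system*
$$y\in(u+W)\cap H_S,\qquad(h_iu+\xi_i)\cdot y\ge0\quad(i\le m)$$
*is feasible if $\Xi\le\omega(W)^2-\zeta$, and infeasible if $\Xi\ge\omega(W)^2+\zeta$.*

*Proof.* Let $V$ be the $k$-dimensional orthogonal complement of $H_S$ in $H$, and let $z$ be the projection of $u$ onto $V$. Direct computation and the Cauchy–Schwarz inequality give
$$\|z\|^2=\|u_S\|^2+\frac{(\sum_{t\in S}u_t)^2}{T-k}=\|u_S\|^2\big(1+O(b/T)\big),\qquad\|z\|^2\le\tfrac13.\tag{6}$$
The orthogonal projection $L:E\to V$ satisfies $LL^\top=I-zz^\top$. Hence $F=(I-zz^\top)^{-1/2}L$ has orthonormal rows, and
$$u+w\in H_S\iff Fw=-z',\qquad z'=z/\sqrt{1-\|z\|^2}.$$

Transfer the random rotation from $W$ to $F$ and the $\xi_i$. We may then regard $W$ as fixed and write $F=(\Gamma\Gamma^\top)^{-1/2}\Gamma$, where $\Gamma$ is Gaussian and independent of the $\xi_i$. Append the rows $\xi_i$ to $\Gamma$ to obtain $\widetilde\Gamma$. The system is feasible exactly when $\widetilde\Gamma W$ meets
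$$Z=\{-(\Gamma\Gamma^\top)^{1/2}z'\}\times\prod_{i\le m}[-h_i,\infty).$$

Use (G1) twice with $t=\sqrt b$. Applied to the unit ball of $E$, it shows that the singular values of $\Gamma$ are $\sqrt T+O(\sqrt b)$. Therefore
$$\operatorname{dist}(0,Z)^2=\Xi+O\big(b\sqrt{b/T}\big).$$
Applied to $W$, it places $\widetilde\Gamma W$ between the centered balls of radii $\omega(W)\pm2\eta\sqrt b$. The squares of these radii are $\omega(W)^2+O(\eta b)$, which proves both assertions. If the smaller radius is not positive, then $\omega(W)^2<\zeta$ and the feasibility assertion is vacuous. ∎

Let $S_k$ index the $k$ largest values of $|u_t|$, and put $\Lambda_k=T\|u_{S_k}\|^2$, with $\Lambda_0=0$. Thus $S_k$ consists of the $k$ largest deviations of the ordinary Markowitz portfolio. If $\theta_*=0$, choose $S_k$ arbitrarily. We need the following classical facts about order statistics.

**Proposition 4.** *Let $u$ be uniform on the unit sphere of $H$. Then $\Lambda_K=(1+o_P(1))\ell$, and $T\sum_{t\le L}u_t^2=(1+o_P(1))L$ when $L\to\infty$. For fixed $k\ge1$, we have $\Lambda_k=2k\log T+O_P(\log\log T)$, and w.h.p. every other $k$-set $S$ satisfies $T\|u_S\|^2\le\Lambda_k-1/\log T$.*

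*Proof.* Write $u=(g-\bar g\mathbf 1)/\|g-\bar g\mathbf 1\|$, where $\bar g$ is the mean of the coordinates of $g$. Since $\bar g=O_P(T^{-1/2})$ and the denominator is $\sqrt T+O_P(1)$, we may replace $\sqrt Tu$ by $g$.

Fix $\varepsilon\in(0,1)$. Concentration and a union bound give $\max_{|S|=K}\|g_S\|\le\sqrt K+\sqrt{(1+\varepsilon)\ell}$ w.h.p. Conversely, the number of $t$ with $g_t^2\ge2(1-\varepsilon)\log(T/K)$ is binomial with mean at least $K(T/K)^{\varepsilon/2}$ for large $T$. It therefore exceeds $K$ w.h.p.

The second assertion is the law of large numbers. The last two hold because the largest $k+1$ values of $g_t^2-2\log T+\log\log T$ converge jointly in law to distinct points of a Poisson process. ∎

### 3.1 The exact model

We first express the effect of filtering as an equivalent loss of observations.

**Theorem 5.** *Let $n$, $\mu$ and $\Sigma$ depend arbitrarily on $T$, with all entries of $\Sigma$ nonnegative. Let $1\le K=o(T)$. For every fixed $\varepsilon\in(0,1)$, w.h.p.*
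$$M_{\lceil(1+\varepsilon)\ell\rceil}\ \le\ Q_K\ \le\ Q(S_K)\ \le\ M_{\lfloor(1-\varepsilon)\ell\rfloor}.$$

*Proof.* If $\theta_*=0$, all four quantities vanish, so assume $\theta_*>0$. Let $I_+$ and $I_-$ be the initial segments of lengths $\lceil(1+\varepsilon)\ell\rceil$ and $\lfloor(1-\varepsilon)\ell\rfloor$. Let $\mathcal F$ consist of these two sets and all sets of size at most $K$. Write $\Xi(S)=T\|u_S\|^2$. By Proposition 4, w.h.p. $\Xi\le3\ell$ on $\mathcal F$.

Consider a level $s\in(0,3\ell]$, which may depend on $u$. Let $\theta$ be the least value with $\omega(W_\theta)^2\le s$. By continuity, equality holds if $\theta>0$. Proposition 2 shows that w.h.p. $W_\theta\subset\eta B$, where
$$\eta=C\big(\max\{3\ell,\sqrt T\}/T\big)^{1/8}=o(1).$$

Condition on the Gram matrix and on $u$. Apply Proposition 3 with $m=0$ and $b=3\ell$ to every member of $\mathcal F$. The total failure probability is at most $4(e^\ell+2)e^{-3\ell/2}=o(1)$, and $\zeta=o(\ell)$. We conclude that w.h.p., for all $S,S'\in\mathcal F$,
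$$\Xi(S)\ge s+\zeta\ \text{ and }\ \Xi(S')\le s-\zeta\quad\Longrightarrow\quad Q(S)=0\ \text{ or }\ Q(S)<Q(S').\tag{7}$$
Indeed, the first hypothesis gives $\mathcal C_\theta\cap H_S=\{0\}$. If $\theta=0$, then $Q(S)=0$ by (3). Otherwise $\omega(W_\theta)^2=s$, and the second hypothesis gives $Q(S)<\theta^2\le Q(S')$.

For the upper bound, use (7) with $s=(1-\varepsilon/2)\ell$, $S=S_K$ and $S'=I_-$. For the lower bound, use it with $s=(1+\varepsilon/2)\ell$, $S=I_+$ and every $K$-set $S'$. Proposition 4 verifies the hypotheses in both cases. ∎

Theorem 5 concerns a deterministic number of assets. To resolve the threshold inside its window of width $\sqrt T$, we reveal the assets one at a time and stop shortly before the certificates disappear.

**Theorem 6.** *For independent normal assets and $1\le K=o(T)$,*
$$\frac{N_0-N_K}{K\log(T/K)}\longrightarrow4\quad\text{in probability}.$$
*If $K$ is fixed, then*
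$$\left(\frac{N_{k-1}-N_k-4\log T}{\sqrt{20\log T}}\right)_{k=1}^K\longrightarrow N(0,I_K)\quad\text{in law}.$$

*Proof.* Let $\mathcal C^{(n)}$ be the cone $\mathcal C_0$ of the first $n$ assets, with $\mathcal C^{(0)}=H$. By general position, almost surely the origin lies in the convex hull of the $P_Sa_j$ only if it lies in its interior in $H_S$. Hence $Q(S)>0$ exactly when $\mathcal C^{(n)}\cap H_S\ne\{0\}$.

*Step 1: a stopping time.* Put $\omega_n=\omega(\mathcal C^{(n)}\cap B)$, and let $\tau$ be the first $n$ with $\omega_n\le8\sqrt\ell$. By (1), w.h.p. $1\le\tau\le N_0\le3T$.

Condition on the first $n$ assets and suppose that $\omega_n>8\sqrt\ell$. Let $\Gamma$ be an independent Gaussian matrix with $\lceil25\ell\rceil$ rows, and append the row $a_{n+1}$. By (G1) with $t=2\sqrt\ell$, the image of $\mathcal C^{(n)}\cap B$ contains a neighborhood of the origin with probability at least $1-2e^{-2\ell}$. In that case some $y\in\mathcal C^{(n)}$ has $\Gamma y=0$ and $a_{n+1}\cdot y>0$. By (2),
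$$\mathbb P\big(\omega_{n+1}\le5\sqrt\ell-3\mid a_1,\dots,a_n\big)\le4e^{-2\ell}\le4T^{-4}.$$

A union bound gives $5\sqrt\ell-3\le\omega_\tau\le8\sqrt\ell$ w.h.p. In particular, $\theta_*>0$ at time $\tau$. Let $u$ and $W=W_0$ refer to that time. Apply Proposition 2 for all $n\le3T$, with $b=\max\{128\ell,\sqrt T\}$. Together with (5), this gives w.h.p.
$$W\subset\eta B,\qquad\eta=C(b/T)^{1/8}=o(1),\qquad4\ell\le s_0:=\omega(W)^2\le128\ell.$$

*Step 2: a renewal process.* The event $\{\tau=n\}$ depends only on the Gram matrix of the first $n$ assets. The invariance property therefore holds at time $\tau$. Decompose the later assets as $a_{\tau+i}=h_iu+\xi_i$ with $\xi_i\in E$. The $h_i$ are independent standard normals, independent of the stopped configuration. Put
$$X_m=\sum_{i\le m}(h_i)_-^2,\qquad\nu(s)=\min\{m:X_m>s\}.$$
The summands have mean $1/2$ and variance $5/4$. By the functional central limit theorem for renewal processes [4, Section 14],
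$$Y_T(s)=\frac{\nu(s\ell)-2s\ell}{\sqrt{10\ell}},\qquad0\le s\le140,\tag{8}$$
converges to standard Brownian motion. The constant is $10=(5/4)/(1/2)^3$.

Condition on $\tau$, the stopped Gram matrix, $u$ and the $h_i$. Apply Proposition 3 with $b=400\ell$ to all $|S|\le K$ and $m\le300\ell$. Its hypotheses hold w.h.p., the total failure probability is $O(\ell e^{-199\ell})$, and $\zeta=o(\ell)$.

With $\tau+m$ assets and $k\le K$, we thus have $Q_k>0$ if $\Lambda_k+X_m\le s_0-\zeta$, and $Q_k=0$ if $\Lambda_k+X_m\ge s_0+\zeta$. Also, w.h.p. $s_0-\Lambda_K-\zeta>0$ and $\nu(s_0+\zeta)\le300\ell$. Consequently, for all $0\le k\le K$,
$$\nu(s_0-\Lambda_k-\zeta)\le N_k-\tau\le\nu(s_0-\Lambda_k+\zeta).\tag{9}$$

*Step 3: the limits.* By (8), (9) and Proposition 4,
$$N_0-N_K=2\Lambda_K+O(\zeta)+O_P(\sqrt\ell)=(2+o_P(1))\ell.$$
This is the first assertion.

For fixed $K$ we have $\zeta=O(T^{-1/16}\log T)$ and $\Lambda_k=2k\log T+o_P(\sqrt\ell)$. Asymptotic equicontinuity in (8) then gives
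$$N_{k-1}-N_k=4\log T+\sqrt{10\ell}\left[Y_T\Big(\frac{s_0}\ell-\frac{k-1}K\Big)-Y_T\Big(\frac{s_0}\ell-\frac kK\Big)+o_P(1)\right].$$
The variable $s_0/\ell$ is independent of $Y_T$ and lies in $[4,128]$ w.h.p. The $K$ increments therefore converge to independent normals of variance $1/K$. Finally, $10\ell/K\sim20\log T$. ∎

Combining Theorem 6 with (1) and monotonicity in $K$ gives the number of scenarios needed to hide all risk.

**Corollary 7.** *Consider $n=2T-m$ independent normal assets, where $m/\sqrt T\to\infty$ and $m=o(T)$. The least $K$ with $Q_K=0$ is*
$$(1+o_P(1))\,\frac{m}{4\log(T/m)}.$$

By (1), deleting scenarios chosen in advance would require $(1+o_P(1))m/2$ deletions.

### 3.2 The nested heuristic

Algorithm 1 of [15] starts from the empty set. At each step it discards the additional scenario that gives the least reoptimized value. For fixed $K$ it solves the problem exactly, whatever the number of assets.

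**Corollary 8.** *Under the assumptions of Theorem 5, let $K$ be fixed. Then w.h.p. $Q(S_k)=Q_k$ for every $k\le K$, and the nested heuristic attains $Q_K$.*

*Proof.* We may assume $\theta_*>0$. In (7) we now have $\zeta=O(T^{-1/16}\log T)=o(1/\log T)$. For each $k\le K$, take $s=\Lambda_k-1/(2\log T)$. By Proposition 4, w.h.p. either $Q(S_k)=0$ or $S_k$ is the unique optimal $k$-set.

The sets $S_k$ are nested. By induction, the heuristic selects $S_k$ as long as $Q(S_k)>0$. At the first $k$ with $Q(S_k)=0$, it attains zero, and its value remains zero afterwards. ∎

In particular, two convex quadratic programs suffice w.h.p.: solve the Markowitz model, discard its $K$ largest deviations, and solve it again.

### 3.3 Heavy filtering

When most scenarios may be discarded, the bound $N_K\ge T-K$ is attained. We construct the riskless portfolio by a walk that freezes coordinates once they have moved too far. This device comes from partial coloring in discrepancy theory [3, 12].

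**Theorem 9.** *There is an absolute constant $\kappa_0<1$ such that, for independent normal assets and $\kappa_0T\le K<T$,*
$$\mathbb P(N_K=T-K)\ge1-CT^{-1/2}.$$

*Proof.* Let $n=T-K$. The case $n=1$ is trivial, so let $n\ge2$. It suffices to find a positive vector $x\in\mathbb R^n$ with the same return in $n$ scenarios. Extend the scenarios to an infinite independent sequence and read them in order.

Start with $x=\mathbf 1$ and $J=\emptyset$. We maintain $r_t\cdot x=0$ for $t\in J$, and proceed in phases until $|J|=n-1$. A phase begins by setting
$$k=n-1-|J|,\qquad s=(k/n)^{1/4}/100,\qquad q=0,$$
and consists of $\lceil k/2\rceil$ steps.

In each step, let $V$ be the space of vectors that are orthogonal to $x$, to $q$ and to all $r_t$ with $t\in J$, and that vanish at every coordinate with $|q_j|\ge4s$. Write $r^V$ for the projection of $r$ onto $V$. Read new scenarios until one satisfies $|r\cdot x|\le s\|r^V\|$. Add it to $J$, and add
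$$p=-(r\cdot x)\,r^V/\|r^V\|^2$$
to both $x$ and $q$. This preserves the equations for $J$, including the new one.

Each increment has norm at most $s$ and is orthogonal to the current $q$. Before each step, therefore, $\|q\|^2\le ks^2/2$, and at most $k/32$ coordinates are frozen. For $k\ge2$ this gives
$$\dim V\ge\lfloor k/2\rfloor-k/32\ge k/4.$$
For $k=1$ we have $q=0$ and $\dim V\ge1$.

A coordinate moves by at most $5s$ in a phase, and $k$ at least halves between phases. Since $0.05/(1-2^{-1/4})<1/3$, we always have $2/3\le x_j\le4/3$.

Because $V\perp x$, the variables $r\cdot x$ and $r^V$ are independent. A new scenario is thus accepted with conditional probability at least a constant times $s\sqrt{k/n}$, that is, at least $c(k/n)^{3/4}$.

One more scenario is needed when $|J|=n-1$. Counting dimensions gives a unit vector $p\perp x$ and a number $\gamma$ such that $r_t\cdot p=\gamma$ for all $t\in J$. Read scenarios until $|r\cdot x|\le\frac12|r\cdot p-\gamma|$. Each is accepted with probability at least $c/\sqrt n$. Put $\lambda=-r\cdot x/(r\cdot p-\gamma)$. Then $x+\lambda p$ is positive and has return $\lambda\gamma$ in all $n$ accepted scenarios.

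The number of scenarios read is stochastically dominated by a sum of independent geometric variables. Summing over the phases, its mean and variance are at most
$$C\sqrt n+C\sum k(n/k)^{3/4}\le C'n\qquad\text{and}\qquad Cn+C\sum k(n/k)^{3/2}\le C'n^{3/2}.$$
If $T\ge2C'n$, Chebyshev's inequality bounds the probability of reading more than $T$ scenarios by $CT^{-1/2}$. ∎

Any such $\kappa_0$ exceeds $0.22$. Indeed, Wendel's formula and a union bound give $\mathbb P(N_K=T-K)\le\binom TK2^{-(T-K-1)}$, which tends to zero when $K/T\to0.22$.

## 4 Scope of the results

**Correlations.** The sign assumption in Theorem 5 cannot be dropped. Take $n=T-K-1$ and $\Sigma=I-(1-\sigma)\mathbf 1\mathbf 1^\top/n$ with $\sigma>0$. Then $Q_K>0$ almost surely. As $\sigma\downarrow0$, the cone $D$ exhausts the open half-space $\{z:\mathbf 1\cdot z>0\}$. For $S=\{1,\dots,K+1\}$, the kernel of $P_SG$ is a uniformly random line, which meets $D\setminus\{0\}$ with probability tending to one. If $\sigma$ decreases fast enough with $T$, then w.h.p. $M_{K+1}=0<Q_K$, and the upper bound fails.

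**Fat tails.** Theorem 6 also holds for multivariate Student returns with a diagonal scale matrix and any fixed number of degrees of freedom. Write $r_t=\mu+\sigma_tz_t$, with $z_t$ normal, and condition on the $\sigma_t$. Zero filtered variance means that $z_t\cdot x$ is proportional to $1/\sigma_t$ on the retained scenarios. We therefore replace $H$ by $f^\perp$, where $f$ is the unit vector proportional to $(1/\sigma_t)_t$.

A Chernoff bound for chi-square variables and a union bound give $\max_{|S|\le K}\|f_S\|^2=O(\ell/T)$ w.h.p. The correction term in (6) becomes $(f_S\cdot u_S)^2/(1-\|f_S\|^2)$ and obeys the same estimate. In Proposition 4, $\bar g\mathbf 1$ becomes $(f\cdot g)f$ and remains negligible. The proof of Theorem 6 uses the vector $\mathbf 1$ nowhere else.

**Further constraints.** Theorem 5 and Corollary 8 remain true if $\Delta$ is replaced by any nonempty deterministic polytope contained in it, such as one defined by bounds on the holdings. Its vertices can be treated as nonnegatively correlated assets, and their number is irrelevant.

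The return constraint of [15], with target $\mu_0$, is redundant w.h.p. if
$$\mu_0\le\mu_j-\sqrt{\Sigma_{jj}(4\ell+2\log n)/(T-K)}\qquad\text{for all }j.$$
This follows from a union bound over assets and discarded sets. For a binding target, our lower bounds on the optimal value remain valid, but we do not prove matching upper bounds.

## 5 Conclusions

For normal returns with nonnegative correlations and $K=o(T)$, each optimally filtered scenario has, on average, the in-sample effect of removing about $2\log(T/K)$ observations. For independent assets, each brings the first spurious riskless portfolio about $4\log(T/K)$ assets closer. Sufficiently heavy filtering removes the protection of the short-sale ban altogether.

These results are asymptotic and concern in-sample risk, so they do not assess the out-of-sample gains reported in [15]. The value of the threshold for intermediate ratios $K/T$, including the least admissible $\kappa_0$, remains open.
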